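\documentclass[11pt,reqno]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\norm}[2]{\lVert #1\rVert_{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal Flattening by Rotations\\ for Approximate Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximate matrix multiplication algorithm of Uffenheimer and Weinstein rotates $AB$ on both sides, so that all entries carry the same share of $\norm{AB}{F}^2$ \emph{in expectation}. We determine how evenly a rotation can actually spread the norm, for $n$ a power of two. Our main result is that every real $n\times n$ matrix $X$ admits orthogonal $U,V$ such that \emph{every} entry of $UXV$ has absolute value $(1\pm o(1))\norm{X}{F}/n$. This is an existence result: it uses the singular value decomposition of $X$, and the $o(1)$ term decays very slowly.

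We also give tight bounds for cheaper rotations. Suppose a worst-case $\theta$ fraction of the rotated entries is replaced by zeros. For input-independent rotations, the best expected relative squared error is $\Theta(\theta\ln^2(e/\theta))$, and their rotation attains it. For input-dependent products of at most $n^{2-\gamma}$ two-coordinate gates, with $0<\gamma<1$ fixed, it is $\Theta(\theta\ln(e/\theta))$, attained in $O(n^2\log^4n)$ time without forming $AB$. For unrestricted rotations it is $(1+o(1))\theta$.
\end{abstract}

\section{Introduction}

Approximate matrix multiplication (AMM) trades accuracy in the product $X=AB$ for running time. A simple way to make this trade is to compute some entries of $X$ and set the others to zero. This is safe if the entries have similar magnitudes, and Uffenheimer and Weinstein \cite{UW26} prepare for it by a change of bases. For $n$ a power of two, they take the normalized Walsh--Hadamard matrix $H$ and random diagonal sign matrices $D_1,D_2$, and put $U=HD_1$, $V=D_2H$. They compute $rn$ entries of $Y=(UA)(BV)$, zero the others, and rotate back. This takes $O(n^2(r+\log n))$ time, and the output $C$ satisfies
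\begin{equation}\label{eq:avg}
\E\norm{C-AB}{F}^2=\theta\,\norm{AB}{F}^2,\qquad \theta=1-r/n. \tag{average error}
\end{equation}
After rescaling, this matches the error of Pagh's TensorSketch \cite{Pag13}. Bringmann, Fischer and Nakos \cite{BFN26} have since improved the running time for that error using fast matrix multiplication.

We ask how far the flattening step itself can be improved. The set of computed entries is deliberately left open in \cite{UW26}, whose analysis uses only the second moment of each entry. So \eqref{eq:avg} holds for any set fixed in advance. It need not hold if the skipped entries depend on the rotation, as with adversarial erasures. The error is always the sum of the squares of the skipped entries, so its worst relative value is
\[
\err_\theta(Y)=\frac{\text{sum of the $\theta n^2$ largest of the numbers }Y_{ij}^2}{\norm{Y}{F}^2},
\qquad \theta\in\{1/n^2,2/n^2,\dots,1\}.
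\]
Clearly $\err_\theta(Y)\ge\theta$. At $\theta=1/n^2$, the ratio $\err_\theta(Y)/\theta$ is the square of the \emph{peak factor} $n\max_{ij}|Y_{ij}|/\norm{Y}{F}$. For large powers of two $n$ and the worst input $X$, we obtain the following optimal values, in expectation when the rotation is random. A \emph{gate} is an orthogonal map acting on at most two coordinates, and $0<\gamma<1$ is fixed.
\begin{center}
\begin{tabular}{l|c|c|l}
Choice of $U,V$ & $\err_\theta$ & Peak factor & \\ \hline
independent of $X$ & $\Theta(\theta\ln^2(e/\theta))$ & $\Theta(\log n)$ & Proposition \ref{prop:obl}\\
at most $n^{2-\gamma}$ gates, depending on $X$ & $\Theta_\gamma(\theta\ln(e/\theta))$ & $\Theta_\gamma(\sqrt{\log n})$ & Propositions \ref{prop:fast}, \ref{prop:gates}\\
unrestricted & $(1+o(1))\theta$ & $1+o(1)$ & Theorem \ref{thm:main}
\end{tabular}
\end{center}
(For random rotations, the peak factor is measured in root mean square.) The first two rows follow from standard probabilistic tools. The third is our main result. It bounds the entries from below as well, so one rotation achieves \eqref{eq:avg}, up to a factor $1\pm o(1)$, for all sets of entries at once. In particular, every profile of singular values is approximately that of a scaled sign matrix.

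Flattening by randomized Hadamard transforms goes back to Ailon and Chazelle \cite{AC09}. The two-sided version and its $O(\log n)$ peak factor appear in work on quantization \cite{TCS24}. The best earlier bound we know for arbitrary $X$ is $O(\sqrt{\log n})$: equalize the row norms by plane rotations \cite{BM78}, then flatten the rows with random or derandomized signs \cite{SMV26}. Kashin representations \cite{LV10} give vectors a constant peak factor, but use redundant frames. The case $X=I$ is solved by a Hadamard matrix when one exists, and is studied in other orders in \cite{JM15,DR24,AJM25}. The difference here is that the order is convenient and the singular values are arbitrary. The statement resembles Kahane's theorem on ultraflat polynomials \cite{Kah80}, while the proof uses orthogonal designs \cite{GS79}.

\section{Almost Perfect Flattening}

\subsection{Preliminaries}
Throughout, $n$ is a power of two, $[m]=\{0,\dots,m-1\}$, and $\norm{Z}{\max}=\max_{ij}|Z_{ij}|$. A Hadamard matrix is a square $\pm1$ matrix with orthogonal columns. The \emph{energies} of a real $m\times m$ matrix are the $m$ numbers $\sigma_k^2/m^2$, where $\sigma_k$ are its singular values. Their sum is the mean square entry. Two $n\times n$ matrices $X,Y$ have the same energies if and only if $Y=UXV$ for some orthogonal $U,V$.

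For $Q$ a power of two, let $\chi(z)=(-1)^{\mathrm{tr}(z)}$, where $\mathrm{tr}:\F_Q\to\F_2$ is the trace. Then
\[
\chi(z+z')=\chi(z)\chi(z'),\qquad \chi(z^2)=\chi(z),
\]
and $(\chi(u\cdot v))_{u,v\in\F_Q^\ell}$ is a Hadamard matrix. Every $f:\F_Q\to\R$ has a Fourier expansion $f(z)=\sum_\lambda\hat f(\lambda)\chi(\lambda z)$. Here $\hat f(0)$ is the mean of $f$, and $\sum_\lambda\hat f(\lambda)^2$ is its mean square.

Given $m\times m$ matrices $(Z_\lambda)_{\lambda\in\F_Q}$, define a matrix of order $Qm$ by
\begin{equation}\label{eq:blocks}
Y_{(a,z),(b,z')}=\sum_{\lambda\in\F_Q}(Z_\lambda)_{ab}\,\chi(\lambda(z+z')).
\end{equation}
We call the $Z_\lambda$ the \emph{blocks} of $Y$. The vectors $(\chi(\lambda z))_z$ are orthogonal of norm $\sqrt Q$, so $Y$ is orthogonally equivalent to $\bigoplus_\lambda QZ_\lambda$. Hence the energies of $Y$ are those of its blocks taken together.

\subsection{Construction Idea}
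Our goal is the following.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $n_0$ with the following property. For every power of two $n\ge n_0$ and every real $n\times n$ matrix $X$, there are orthogonal $U,V$ such that
\[
(1-\eps)\frac{\norm{X}{F}}{n}\le|(UXV)_{ij}|\le(1+\eps)\frac{\norm{X}{F}}{n}\qquad\text{for all }i,j.
\]
\end{theorem}

Equivalently, any $n$ nonnegative numbers with sum $1$ are the energies of a matrix whose entries are all close to $\pm1$. Energies much larger than $1/n$ are easy: an energy $e_k$ is obtained by repeating one column of a Hadamard matrix about $ne_k$ times. The difficulty is to combine these with energies of order $1/n$. A typical hard case has one energy $\mu^2$ and $n-1$ equal ones, like the $\pm1$ incidence matrix of a symmetric design, but with $\mu$ arbitrary.

We build the matrix from $Q\times Q$ cells of the form $\pm f(z+z'+\text{shift})$, where $f$ is almost $\pm1$-valued with mean $\mu$. The block $Z_0$ sees only the means, and carries the large energies. The other blocks should be multiples of orthogonal matrices, which requires a pattern of signs. Negating cells to create this pattern would spoil $Z_0$. Instead we use the identity $\chi(z^2)=\chi(z)$ to choose shifts that produce the pattern in every block $\lambda\ne0$ at once, up to permutations of rows and columns.

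\subsection{The Construction}
The first lemma implements repeated columns, and completes the singular vectors by an unbalanced Haar basis. It already gives a constant peak factor for every power of two.

\begin{lemma}\label{lem:haar}
Let $K$ be a Hadamard matrix of order $m$.
\begin{enumerate}
\item[(a)] Let $\psi:[m]\to[m]$ and $\pi_k=|\psi^{-1}(k)|/m$. Let $(e_k)_{k\in[m]}$ be nonnegative, with $e_k\le\tau/m$ whenever $\pi_k=0$. Then some matrix $Z$ with energies $(e_k)$ satisfies
\[
\Bigl|Z_{ij}-\sqrt{e_{\psi(j)}/\pi_{\psi(j)}}\;K_{i,\psi(j)}\Bigr|\le5\sqrt\tau\qquad\text{for all }i,j.
\]
\item[(b)] Any $m$ nonnegative numbers with sum $E$ are the energies of a matrix with $\norm{Z}{\max}\le7\sqrt E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\pi_k>0$, let $v_k$ be the indicator of $\psi^{-1}(k)$, scaled to unit length. Split each fiber recursively down to singletons, a set of size $s\ge2$ into parts of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. To each split attach the unit vector that is supported on the set, constant on both parts, and has sum zero. Its entries are at most $\sqrt{2/s}$ in absolute value. These vectors complete the $v_k$ to an orthonormal basis, so we may index them by the $k$ with $\pi_k=0$.

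The $h$-th smallest split set containing a given $j$ has size greater than $2^{h-1}$. Therefore
\[
\sum_{k:\,\pi_k=0}|v_k(j)|\le\sum_{h\ge1}\sqrt{2/2^{h-1}}<5.
\]
Put $Z_{ij}=\sum_k\sqrt{me_k}\,K_{ik}v_k(j)$. This is a singular value decomposition with singular values $m\sqrt{e_k}$. The term $k=\psi(j)$ is the stated main term, and the others add up to at most $5\sqrt\tau$ in absolute value.

(b) We may assume $E=1$. Give each $k$ with $me_k\ge1$ at least $\lfloor me_k\rfloor\ge me_k/2$ preimages, and give the other $k$ none. Part (a) with $\tau=1$ bounds the entries by $\sqrt2+5$.
\end{proof}

The pattern of repeated columns will also multiply the blocks $\lambda\ne0$. The next condition keeps it from harming them.

\begin{definition}
A map $\phi:\F_Q^\ell\to\F_Q^\ell$ is \emph{admissible} if $v\mapsto\phi(v)+\lambda v$ is a bijection for every $\lambda\in\F_Q^*$.
\end{definition}

\begin{lemma}\label{lem:fibers}
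Let $\ell\ge10$, and let $(e_k)_{k\in I}$ be numbers that are each at least $Q^{7-\ell}$ and have sum at most $1$. There are $I'\subseteq I$ with $\sum_{k\in I\setminus I'}e_k\le1/Q$ and an admissible $\phi$ with the following property. If $I'\ne\emptyset$, the nonempty fibers of $\phi$ can be indexed by $I'$ so that their densities $\pi_k$ satisfy
\[
\bigl|\sqrt{e_k/\pi_k}-\mu\bigr|\le2/Q,\qquad\text{where }\mu=\Bigl(\sum_{k\in I'}e_k\Bigr)^{1/2}.
\]
\end{lemma}
\begin{proof}
We first arrange the indices in groups. An index with $e_k\ge Q^{-4}$ forms its own group, and we set $h_k=0$. Write each other number as $e_k=c_kQ^{-4-h_k}$, with $1\le c_k<Q$ and an integer $1\le h_k\le\ell-10$. Classify these indices by $\lfloor Qc_k\rfloor$, which takes fewer than $Q^2$ values.

List each class in nondecreasing order of $h_k$, and cut it into consecutive groups with $\sum Q^{-h_k}=1$. This is possible because every partial sum is a multiple of the next term. Discard the incomplete last group, whose $e_k$ sum to less than $Q^{-3}$. The total discarded is at most $1/Q$, and $I'$ is what remains. If $I'=\emptyset$, take $\phi=0$.

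A group $G$ has mass $P_G=\sum_{k\in G}e_k\ge Q^{-4}$, and each of its $e_k$ is within a factor $1+1/Q$ of $P_GQ^{-h_k}$. Partition $\F_Q^5$ into sets $W_G$ whose sizes differ by less than $1$ from $Q^5P_G/\mu^2\ge Q$. Pick a label $w_G\in W_G$. By Kraft's theorem, each group has a complete prefix code over $\F_Q$ with word lengths $(h_k)_{k\in G}$.

Given $v\in\F_Q^\ell$, let $G$ be the group with $(v_1,\dots,v_5)\in W_G$. Let $w$ be the word of its code with which $(v_6,v_7,\dots)$ begins, and set
\[
\phi(v)=(0,0,0,0,0,\;w_G,\;w,\;0,\dots,0).
\]
The $i$-th coordinate of $\phi(v)$ depends only on $v_1,\dots,v_{i-1}$. So $v$ can be recovered from $\phi(v)+\lambda v$ one coordinate at a time, and $\phi$ is admissible. The fibers correspond to the pairs $(G,w)$, that is, to the $k\in I'$, and $\pi_k=|W_G|Q^{-5-h_k}$. Hence
\[
(1+1/Q)^{-2}\le\frac{e_k}{\mu^2\pi_k}\le\frac{1+1/Q}{1-1/Q}.
\]
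Take square roots and use $\mu\le1$.
\end{proof}

We next recall a classical orthogonal design \cite{GS79}, and construct the functions that will fill the cells.

\begin{lemma}\label{lem:design}
Let $p$ and $t\ge p2^p$ be powers of two. There are signs $\omega_{ij}$ and labels $s(i,j)\in[p]$, for $i,j\in[t]$, such that for every $\xi\in\R^p$ the matrix $M(\xi)=(\omega_{ij}\xi_{s(i,j)})$ satisfies $M(\xi)^\top M(\xi)=\frac tp\norm{\xi}{2}^2I$.
\end{lemma}
\begin{proof}
Let $P_s$ be the permutation matrix of $i\mapsto i\oplus s$ on $[p]$, where $\oplus$ is bitwise addition. These matrices are commuting symmetric involutions, and their supports partition $[p]^2$. The matrices
\[
R_s=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes s}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I,\qquad s\in[p],
\]
of order $t/p$ are anticommuting symmetric involutions, and are signed permutation matrices. Take $M(\xi)=\sum_s\xi_sP_s\otimes KR_s$, with $K$ a Hadamard matrix of order $t/p$. The cross terms of $M^\top M$ cancel in pairs.
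\end{proof}

\begin{lemma}\label{lem:cell}
Let $0<\eps\le1$, let $q\ge34/\eps^3$ be a power of two, and let $Q$ be a power of $q$. Let $\mu,\nu\ge0$ satisfy $1-\eps\le\mu^2+\nu^2\le1$. There is $g:\F_Q\to\R$ such that $\hat g$ is supported on $\F_q^*$, $\sum_\lambda\hat g(\lambda)^2=\nu^2$, and $\bigl||\mu+g(z)|-1\bigr|\le2\eps$ for all $z$.
\end{lemma}
\begin{proof}
By scaling, it suffices to obtain error $\eps$ when $\mu^2+\nu^2=1$. It also suffices to define $g$ on $\F_q$, with mean zero and mean square $\nu^2$, and compose it with the trace $\F_Q\to\F_q$.

If $\nu\le\eps/2$, let $g$ take the values $\pm\nu$ equally often. Then $|\mu+g-1|\le\nu^2+\nu\le\eps$. Otherwise choose $f:\F_q\to\{\pm1\}$ with mean $\mu_0\ge0$, where $0\le\mu-\mu_0\le2/q$. Put $\nu_0=\sqrt{1-\mu_0^2}$ and $g=(f-\mu_0)\nu/\nu_0$. Since $\nu^2\le\nu_0^2\le\nu^2+4/q$, we have $0\le1-\nu/\nu_0\le16/(q\eps^2)$. Thus $|\mu+g-f|\le2/q+32/(q\eps^2)\le\eps$.
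\end{proof}

\begin{definition}\label{def:model}
Fix a design as in Lemma \ref{lem:design}, an admissible map $\phi$ on $\F_Q^\ell$, and functions $(f_s)_{s\in[p]}$ on $\F_Q$ with a common mean $\mu$. Let $a_i\in\F_Q^t$ be the $i$-th unit vector, and choose $b_j\in\F_Q^t$ with $\chi(a_i\cdot b_j)=\omega_{ij}$ for all $i$. The \emph{model matrix} $Y^0$ has rows $(i,x,u,z)$ and columns $(j,y,v,z')$ in $[t]\times\F_Q^t\times\F_Q^\ell\times\F_Q$, and entries
\[
\chi(u\cdot\phi(v))\;f_{s(i,j)}\bigl(z+z'+u\cdot v+x\cdot y+(b_j\cdot x)^2+(a_i\cdot y)^2\bigr).
\]
\end{definition}

\begin{lemma}\label{lem:model}
The model matrix has the form \eqref{eq:blocks}, with blocks of order $m=tQ^{t+\ell}$. The entries of $Z_0$ are $\mu\chi(u\cdot\phi(v))$. For $\lambda\ne0$, the entries of $Z_\lambda$ are $\pm\hat f_{s(i,j)}(\lambda)$, and
\[
Z_\lambda Z_\lambda^\top=m\nu_\lambda^2I,\qquad\text{where }\nu_\lambda^2=\frac1p\sum_s\hat f_s(\lambda)^2.
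\]
\end{lemma}
\begin{proof}
Expanding $f_{s(i,j)}$ gives \eqref{eq:blocks}, where $Z_\lambda$ has entries
\[
\hat f_{s(i,j)}(\lambda)\;\chi\bigl(u\cdot(\phi(v)+\lambda v)\bigr)\;\chi\bigl(\lambda x\cdot y+\lambda(b_j\cdot x)^2+\lambda(a_i\cdot y)^2\bigr).
\]
This proves the claims about entries. For $\lambda\ne0$, write $\lambda=\kappa^2$ with $\kappa\in\F_Q^*$. By $\chi(z^2)=\chi(z)$, the last factor equals
\[
\chi(\kappa^2x\cdot y+\kappa\,b_j\cdot x+\kappa\,a_i\cdot y)=\omega_{ij}\,\chi\bigl((\kappa x+a_i)\cdot(\kappa y+b_j)\bigr).
\]
Reindex the rows by $(i,\kappa x+a_i,u)$ and the columns by $(j,\kappa y+b_j,\phi(v)+\lambda v)$. Both changes are bijections. They turn $Z_\lambda$ into the Kronecker product of $M\bigl((\hat f_s(\lambda))_s\bigr)$ with Hadamard matrices of orders $Q^t$ and $Q^\ell$. Now apply Lemma \ref{lem:design}.
\end{proof}

\subsection{Error Analysis}
We choose a model matrix whose energies are close to the prescribed ones, and then correct each block.

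\begin{proof}[Proof of Theorem \ref{thm:main}]
We are given $n$ energies with sum $1$. Assume $\eps\le1/40$. We construct a matrix with these energies whose entries are within $47\eps$ of $\pm1$, which suffices. Let $q$ be the least power of two with $q\ge34/\eps^3$, and put
\[
\eta=\eps/\sqrt q,\qquad\delta=(\eps\eta/q)^2.
\]

\emph{Step 1: choosing the field.} For a power $Q$ of $q$, set $p=Q^4$, $t_0=Qp2^p$ and $T(Q)=t_0Q^{t_0+8}$. Fix powers $Q_1<\dots<Q_{\lceil1/\delta\rceil}$ of $q$ with $Q_1\ge1/\delta$ and $\delta Q_{i+1}\ge T(Q_i)$. They depend only on $\eps$. The intervals $[\delta Q_i/n,\,T(Q_i)/n)$ are disjoint, so the energies in one of them sum to at most $\delta$. Let $Q$ be the corresponding $Q_i$.

Choose a power of two $t\in[p2^p,t_0)$ such that $n/t$ is a power of $Q$. For $n\ge n_0(\eps)$, we then have $n=tQ^{t+\ell+1}$ with $\ell\ge10$. Put $m=n/Q$.

\emph{Step 2: assigning energies to blocks.} Apply Lemma \ref{lem:fibers} to the energies that are at least $T(Q)/n\ge Q^{7-\ell}$. This gives $I'$, $\mu$ and $\phi$. An energy outside $I'$ was discarded by the lemma, lies in the chosen interval, or is below $\delta/m$. Hence
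\begin{equation}\label{eq:small}
\text{any $m$ energies outside $I'$ sum to at most $3\delta$.}
\end{equation}
Block $0$ receives the energies in $I'$ and, as padding, the $m-|I'|$ smallest energies. Each padding energy is at most $1/(n-m+1)\le2/n$, and in particular lies outside $I'$.

Sort the remaining $(Q-1)m$ energies in decreasing order, and cut them into consecutive \emph{batches} of size $(q-1)m$. Match the batches with the cosets of $\F_q^*$ in $\F_Q^*$. Divide each batch among the $q-1$ elements $\lambda$ of its coset, giving each $m$ energies. Let $E_\lambda$ be the sum of the energies given to $\lambda$.

A batch with largest element $e^+$ and smallest element $e^-$ is \emph{good} if
\begin{equation}\label{eq:good}
e^-\ge(1-\eta)e^+\qquad\text{and}\qquad me^-\ge Q^{-3},
\end{equation}
and \emph{bad} otherwise. We use the same words for the elements of its coset.

\emph{Step 3: the bad blocks are small.} By \eqref{eq:small}, we have $E_\lambda\le3\delta$ in the first batch, and $E_\lambda\le me^+\le3\delta$ in all later ones. Each time the first condition of \eqref{eq:good} fails, $e^+$ shrinks by a factor of at most $1-\eta$ for the next batch. If only the second condition fails, then $E_\lambda\le2Q^{-3}$. Since $\sum_{h\ge0}(1-\eta)^{h/2}\le2/\eta$,
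\begin{equation}\label{eq:bad}
\sum_{\lambda\text{ bad}}\sqrt{E_\lambda}\le q\sqrt{3\delta}\Bigl(1+\frac2\eta\Bigr)+\sqrt{2/Q}\le6\eps.
\end{equation}
Let $\nu^2=\sum_{\lambda\text{ good}}E_\lambda$. The padding and the bad blocks together have energy
\[
1-\mu^2-\nu^2\le2/Q+36\eps^2\le\eps.
\]
So Lemma \ref{lem:cell} provides a function $g$ for $\mu$ and $\nu$.

\emph{Step 4: the model matrix.} For good $\zeta\in\F_Q^*$, let $\bar E_\zeta\ge Q^{-3}$ be the average of $E_\lambda$ over the coset of $\zeta$. The numbers $p\bar E_\zeta/\nu^2$ sum to $p$. Round each up or down to an integer $p_\zeta$, keeping the sum. Let $(f_s)_{s\in[p]}$ consist of $p_\zeta$ copies of $z\mapsto\mu+g(\zeta z)$ for each good $\zeta$. If nothing is good, then $g=0$ and we take $f_s=\mu$.

The entries of the resulting model matrix $Y^0$ are within $2\eps$ of $\pm1$. For bad $\lambda$ we have $Z_\lambda=0$. For good $\lambda$,
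\begin{equation}\label{eq:nu}
\nu_\lambda^2=\sum_{\zeta\in\lambda\F_q^*}\frac{p_\zeta}{p}\,\hat g(\lambda/\zeta)^2,
\qquad\text{so}\qquad|\nu_\lambda^2-\bar E_\lambda|\le\frac1p\le\eta\bar E_\lambda.
\end{equation}

\emph{Step 5: correcting the blocks.} We replace each $Z_\lambda$ by a matrix $Z'_\lambda$ having exactly the assigned energies.
\begin{itemize}
\item \emph{Block $0$.} If $I'\ne\emptyset$, the columns of $Z_0/\mu$ are columns of a Hadamard matrix of order $m$, repeated with the densities $\pi_k$ of Lemma \ref{lem:fibers}. Lemma \ref{lem:haar}(a), with $\tau=2/Q$, gives $\norm{Z'_0-Z_0}{\max}\le2/Q+5\sqrt{2/Q}\le\eps$. If $I'=\emptyset$, then $Z_0=0$, and Lemma \ref{lem:haar}(b) gives $\norm{Z_0'}{\max}\le7\sqrt{2/Q}\le\eps$.

\item \emph{Bad blocks.} Use Lemma \ref{lem:haar}(b). By \eqref{eq:bad}, these blocks together change an entry of \eqref{eq:blocks} by at most $42\eps$.

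\item \emph{Good blocks.} The rows of $Z_\lambda$ are orthogonal, with squared norm $m\nu_\lambda^2$. Match them with the assigned energies $e_k$, and multiply each row by $\sqrt{me_k}/\nu_\lambda$. By \eqref{eq:good} and \eqref{eq:nu}, this factor lies in $[1-\eta,(1-\eta)^{-1}]$. Together, the good blocks change an entry of \eqref{eq:blocks} by at most
\[
2\eta\sum_{\lambda\ne0}|\hat f_{s(i,j)}(\lambda)|=2\eta\sum_{\lambda\in\F_q^*}|\hat g(\lambda)|\le2\eta\sqrt q=2\eps.
\]
\end{itemize}
The matrix with blocks $Z'_\lambda$ has the prescribed energies. Its entries are within $(2+1+42+2)\eps=47\eps$ of $\pm1$.
\end{proof}

\begin{remark}
We note three consequences and limits of the theorem.
\begin{itemize}
\item With this rotation, every choice of $rn$ computed entries gives a squared error between $(1-\eps)^2$ and $(1+\eps)^2$ times $(1-r/n)\norm{AB}{F}^2$.
\item Let $n\ge n_0(\eps)$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$, with $\sum_k\sigma_k^2=n^2$. Rounding the matrix of the theorem gives $S\in\{\pm1\}^{n\times n}$ with $\sum_k(\sigma_k(S)-\sigma_k)^2\le\eps^2n^2$. This uses Mirsky's inequality $\sum_k(\sigma_k(S)-\sigma_k(Y))^2\le\norm{S-Y}{F}^2$.
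\item One cannot take $\eps=0$ for any $n\ge2$, since there are only finitely many sign matrices.
\end{itemize}
\end{remark}

\section{Cheaper Rotations}
In this section $\norm{X}{F}=n$ unless stated otherwise, and $L=\ln(e/\theta)$. Every $X$ is a product (take $B=I$), so lower bounds may use any $X$. Both upper bounds rest on one estimate. If $Y=UXV$ is random and $k=2L$, the inequalities of H\"older and Jensen give
\begin{equation}\label{eq:holder}
\E\,\err_\theta(Y)\le\theta^{1-2/k}\Bigl(\frac1{n^2}\sum_{i,j}\E|Y_{ij}|^k\Bigr)^{2/k}\le e\theta\,\max_{i,j}\bigl(\E|Y_{ij}|^k\bigr)^{2/k}.
\end{equation}

\subsection{Input-Independent Rotations}
\begin{proposition}\label{prop:obl}
The rotation of \cite{UW26} satisfies $\E\,\err_\theta(UXV)=O(\theta L^2)$ for every $X$. Conversely, for every distribution of orthogonal pairs $(U,V)$ and every $\theta$, some $X$ of rank one has $\E\,\err_\theta(UXV)=\Omega(\theta L^2)$.
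\end{proposition}
\begin{proof}
Each entry of $HD_1XD_2H$ is a polynomial of degree two in independent signs, with second moment $1$. Bonami's inequality \cite{Bon70} bounds its $L^k$ norm by $k-1$. Now apply \eqref{eq:holder}.

For the converse, let $X=nxy^\top$ with $x,y$ independent uniform unit vectors. Then $Ux$ and $V^\top y$ are also independent and uniform. Let $h=\lfloor n\sqrt\theta\rfloor$. The $h$ largest squared coordinates of a standard Gaussian vector have expected sum $\Omega(h\ln(en/h))$, as one sees by taking the maximum in each of $h$ disjoint groups. The direction of this vector is independent of its length, so for a uniform unit vector the expected sum is $\Omega(\frac hn\ln\frac{en}h)=\Omega(\sqrt\theta L)$.

The corresponding $h\times h$ submatrix of $UXV$ has at most $\theta n^2$ entries, and carries an expected $\Omega(\theta L^2)$ fraction of the squared norm. Some fixed $x,y$ attain at least this average.
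\end{proof}

\begin{remark}
Optimizing the signs does not improve the peak factor of this rotation. Let $X$ be a multiple of $xx^\top$, where $x$ is the indicator of $\{1,2,4,\dots,n/2\}$. The rows of $H$ show every sign pattern on this set, so $HD_1XD_2H$ has peak factor $\log_2n$ for all $D_1,D_2$.
\end{remark}

\subsection{Fast Input-Dependent Rotations}
One factor of $L$ comes from unequal row norms. We equalize them by plane rotations as in \cite{BM78}, using sketches in place of $AB$.

\begin{algorithm}[ht]
\caption{Fast Flattening}\label{alg:fast}
\begin{algorithmic}[1]
\Require $n\times n$ matrices $A,B$.
\Ensure orthogonal $U,V$, each a product of $O(n\log n)$ gates.
\State Set $U=I$ and $d=\Theta(\log^3n)$.
\For{$h=0,\dots,\log_2n-1$}
\State Draw a new $n\times d$ matrix $G$ with independent $N(0,1/d)$ entries, and compute $U(A(BG))$.
\State For each pair of rows $\{i,i\oplus2^h\}$ of the result, find a plane rotation equalizing their norms.
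\State Multiply $U$ on the left by these rotations.
\EndFor
\State \Return $U$ and $V=DH$, where $D$ is a random diagonal sign matrix.
\end{algorithmic}
\end{algorithm}

\textbf{Runtime.} An equalizing rotation exists because a quarter turn exchanges the two norms. It is found from the $2\times2$ Gram matrix by solving a quadratic equation. We store $U$ as a list of gates. Each round costs $O(n^2d)$ operations, counting square roots and Gaussian samples as one each. The total, including the computation of $UA$ and $BV$, is $O(n^2\log^4n)$.

\begin{proposition}\label{prop:fast}
For $AB\ne0$ and every $\theta$, Algorithm \ref{alg:fast} satisfies $\E\,\err_\theta(UABV)=O(\theta L)$.
\end{proposition}
\begin{proof}
Let $\rho=1/(10\log_2n)$. A Gaussian sketch with $O(\rho^{-2}\log n)$ columns preserves all squared norms in a fixed plane up to a factor $1\pm\rho$, except with probability $n^{-4}$ \cite{Sar06}. Each $G$ is independent of the current $U$. So with probability at least $1-n^{-2}$, this holds for the span of every pair of rows treated by the algorithm. Failure contributes at most $n^{-2}\le\theta$ to the expectation.

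On success, each new squared row norm of $UX$ is at most $\frac{1+\rho}{1-\rho}$ times the average of the two old ones. After all rounds, it is at most $(\frac{1+\rho}{1-\rho})^{\log_2n}\le2$ times the overall average $n$. Given $U$, an entry of $UXDH$ is then a linear form in independent signs with variance at most $2$. By Khintchine's inequality its $L^k$ norm is at most $\sqrt{2k}$, and \eqref{eq:holder} applies.
\end{proof}

Even full knowledge of $AB$ does not allow a better bound unless the number of gates is nearly quadratic.

\begin{proposition}\label{prop:gates}
Fix $0<\gamma<1$. For all large $n$ and every $\theta$, there is $X$ such that $\err_\theta(UXV)=\Omega(\gamma\theta L)$ whenever $U$ and $V$ are products of at most $n^{2-\gamma}$ gates.
\end{proposition}
\begin{proof}
Since $\err_\theta\ge\theta$, assume $\theta\le1/10$. Round every gate to one of $O(n^6)$ fixed gates, with error at most $n^{-4}$ in operator norm. This moves $U$ and $V$ by at most $n^{-2}$, and leaves $\exp(O(n^{2-\gamma}\log n))$ possible pairs.

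Let $w=\max\{\theta n^2,\lceil n^{2-\gamma/2}\rceil\}$, and define $\tau$ by $\Pr[|N(0,1)|\ge\tau]=2w/n^2$. Then $\tau\ge1$ and $\tau^2=\Omega(\ln(en^2/w))=\Omega(\gamma L)$. Let $X$ have independent standard Gaussian entries. For a fixed rounded pair, $UXV$ has the same distribution as $X$. By Chernoff's bound, it has fewer than $w$ entries of magnitude at least $\tau$ with probability at most $e^{-w/4}$.

A union bound gives an $X$ with $\norm{X}{F}\le2n$ for which every rounded pair produces $w$ such entries. Undoing the rounding changes each entry by at most $4/n\le\tau/2$. As $w\ge\theta n^2$, we obtain $\err_\theta(UXV)\ge\theta\tau^2/16$.
\end{proof}

\section{Discussion}
Uffenheimer and Weinstein regard the invariance of the spectrum as an obstacle to reducing worst-case AMM to Rademacher inputs by rotations. By Theorem \ref{thm:main}, the spectrum does not prevent one matrix from being rotated close to a sign matrix, although that sign matrix need not look random. One might hope to do this for both factors, using the common inner rotation that their scheme allows. A count of parameters rules this out.

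\begin{proposition}
There is $\eps_0>0$ such that, for all large $n$, some $A,B$ with $\norm{A}{F}=\norm{B}{F}=n$ have the following property. For all orthogonal $U,W,V$, at least one of $UAW$ and $W^\top BV$ is at Frobenius distance at least $\eps_0n$ from every sign matrix.
\end{proposition}
\begin{proof}
The exponential map is $1$-Lipschitz in operator norm on skew-symmetric matrices, and maps their ball of radius $\pi$ onto $SO(n)$. So the orthogonal group has an $\eps_0$-net of size $(c/\eps_0)^{n^2/2}$, with $c$ absolute. Draw $A,B$ independently and uniformly from the sphere of radius $n$. If the property fails, some triple from the net brings both matrices within $3\eps_0n$ of sign matrices. A cap of that radius has measure at most $(3\eps_0)^{n^2-1}$. The probability of failure is therefore at most
\[
(c/\eps_0)^{3n^2/2}\cdot4^{n^2}\cdot(3\eps_0)^{2n^2-2},
\]
which is less than $1$ for a small constant $\eps_0$ and all large $n$.
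\end{proof}

Two questions remain. The first is the rate in Theorem \ref{thm:main}. Our $n_0(\eps)$ is a tower of height polynomial in $1/\eps$, because of Step 1, whereas Lemma \ref{lem:haar} gives peak factor $7$ for every power of two. We do not know whether $\eps$ can be polynomially small in $n$. The second is whether the theorem holds for all large $n$. For $X=I$, this is the question of Jaming and Matolcsi \cite{JM15} on flat orthogonal matrices.

\end{document}
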